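# Rejecting an Arm Costs the Square Root of the Delay: Bandits with Delayed Anonymous Feedback Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic $K$-armed bandits in which rewards arrive after random delays and the learner sees only the sum arriving at each time step. Given a bound $d$ on the mean delay, the best known gap-dependent regret bounds pay at least order $d$ for each suboptimal arm. We give an algorithm with regret

$$O\Big(\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}+\min\Big\{Kd,\ \big(K\sqrt{d\log T}+d\,\Gamma+d\big)\log 2d\Big\}\Big),\qquad \Gamma=K\sum_{i=2}^K\frac{\Delta_{(i)}}{i(i-1)},$$

where $\Delta_{(i)}$ are the sorted gaps. For evenly spaced means, $\Gamma\le\log K$, and the delay term falls by a factor of $\min\{K,\sqrt d\}$ up to logarithms. For bounded delays, the isolated term $d$ disappears and the delays may depend on the arm and the reward. In that setting we prove lower bounds that match up to logarithmic factors in $K$ and $d$, for every profile of gaps specified up to constant factors.

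## 1 Introduction

An advertiser who rotates through many adverts often learns only how many sales were made in each hour. A sale may come long after the advert that caused it, and it carries no record of that advert. Pike-Burke, Agrawal, Szepesvári and Grünewälder [1, 2] modeled this as the bandits with delayed anonymous feedback problem and showed that logarithmic regret is possible. Their algorithms play each arm for so long that most arriving rewards belong to it. Every advert, however poor, must therefore run for longer than the typical delay.

We show that this is unnecessary. Figure 1 compares the bounds.

| Result | Delay term |
|---|---|
| [1, Theorem 3] | $\sum_j(\sqrt{d\log T}+d)/\Delta_j$ |
| [2, Theorem 2] | $d\sum_j\log(2/\Delta_j)$ |
| [2], with a known support or variance bound | at least $Kd$ |
| Theorem 5 (upper bound) | $\min\{Kd,\ (K\sqrt{d\log T}+d\Gamma+d)\log 2d\}$ |
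| Theorems 6 and 7 (lower bounds) | $K\sqrt{d\log T}+d\Gamma/(\log^2 d\,\log^2K)$ |

*Figure 1: Terms added to the regret without delay, up to constants, for a unique optimal arm and a common delay distribution with mean at most $d$.*

The main observation is that an arm need not dominate the feedback in order to be measured. Suppose we play an incumbent arm $b$ steadily and insert a *pulse* of $n$ plays of arm $j$. The total received over the next $O(d)$ steps shifts by about $n(\mu_j-\mu_b)$, while its noise is $O(\sqrt{d\log T})$. If we double $n$ until the shift is visible, a worse arm is exposed after losing only $O(\sqrt{d\log T})$ relative to the incumbent.

Each test still takes order $d$ steps, during which we pay the incumbent's gap. When arms are tested in random order, the incumbent after $k$ arms is roughly the best of $k$ random arms. The expected gaps of these incumbents sum to about $\Gamma$. So the delay costs $\sqrt{d\log T}$ for each arm rejected and $d\Gamma$ for the search, and we show that both costs are necessary.

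### 1.1 Related work

The closest work is [1] and its published version [2], both based on Improved UCB [3]. To our knowledge, [2] has the best delay terms for this problem. Garg and Akash [4] allow a reward to be spread over $d$ steps and also pay at least $d$ per arm. Wang, Wang and Huang [5] remove the need to know the delay, at the price of an additive term that does not depend on $T$. The nonstochastic problem is studied in [6].

When each reward is labeled with its arm, Joulani, György and Szepesvári [7] show that the penalty is additive. Lancewicki et al. [8] reduce it to a single quantile of the delay, with no factor of $K$, and Han [9] gives recent results for reward-dependent delays. Our lower bounds show that a penalty free of $K$ is impossible without labels.

We borrow several ideas. Our final elimination stage, including its rest periods, adapts [2, 3]. Random subsets of doubling size were used to find good arms by Katz-Samuels and Jamieson [10]. Theorem 6 uses the change of measure of Lai and Robbins [11]. Theorem 7 hides a large coordinate by a reduction from set disjointness, a device due to Alon, Matias and Szegedy [12]. Related reductions appear in adaptive sparse recovery [13] and collaborative best arm identification [14].

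## 2 Problem definition

There are $K\ge2$ arms and a known horizon $T\ge2$. Playing arm $j$ at time $t$ generates a reward $R_{t,j}\in[0,1]$ with mean $\mu_j$ and a delay $\tau_{t,j}\in\{0,1,\dots\}$. The pairs $(R_{t,j},\tau_{t,j})$ are independent, and their law does not depend on $t$. After choosing arm $j_t$, the learner observes only

$$X_t=\sum_{s=1}^t R_{s,j_s}\,\chi\{s+\tau_{s,j_s}=t\},$$

where $\chi$ is the indicator function. Let $\Delta_j=\max_a\mu_a-\mu_j$ and $\mathrm{Reg}_T=\sum_{t\le T}\Delta_{j_t}$. The learner knows an integer $d\ge1$ and which of the following holds.

- **(B) Bounded delay.** All delays are at most $d$. They may depend on the arm and on the reward.
- **(U) Unbounded delay.** The delays are independent of the rewards and share the unknown law of a variable $\tau$ with $E[\tau]\le d$.

Let $K'\ge1$ be the number of suboptimal arms and $N(x)$ the number of arms with gap at most $x$. With the gaps sorted as $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}$, define

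$$\Gamma=\int_0^1\Big(\frac K{N(x)}-1\Big)dx=K\sum_{i=2}^K\frac{\Delta_{(i)}}{i(i-1)}.$$

Since $1\le N(x)\le K$,

$$\frac1K\sum_j\Delta_j\le\Gamma\le\sum_j\Delta_j\le K'. \tag{1}$$

If $\Delta_{(i)}=(i-1)/K$, then $\Gamma\le\log K$. If one arm beats all others by $\Delta$, then $\Gamma=(K-1)\Delta$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 3 Pulse search for bandits with delayed anonymous feedback

A *window* of length $L$ is a set of times $I=\{kL+1,\dots,(k+1)L\}$ with $k\ge0$ an integer. Write $S(I)=\sum_{t\in I}X_t$.

The algorithm, PS-DAF, uses window lengths $L_0$ and $L(\delta)$, integers $\Lambda$ and $M$, tolerances $\delta_m\in[\delta_*,1]$ with $\delta_*=2^{-\Lambda}$, and rest lengths $W(\delta)$. These are set in Sections 4.2 and 5.2. Put $f(i)=\min\{(i+1)^2,\Lambda+1\}$. The algorithm halts at time $T$, wherever it is.

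**Algorithm 1 (PS-DAF).**

*Search stage.* Draw a uniformly random ordering $\pi(1),\dots,\pi(K)$ of the arms and set $b_0=\pi(1)$. In round $m=0,1,\dots$, write $b=b_m$, $\delta=\delta_m$ and $L=L_0$.

1. Play $b$ for $\lceil W(\delta)/L\rceil$ windows, and then for one reference window $I_0$.
2. For $k=1,\dots,K$, let $j=\pi(k)$. Level $i\ge0$ is *permitted* to $j$ if $2^i\delta\le1$ and $kf(i)\le2^m$. For each permitted level, in increasing order:
   - In the next window $I$, play $j$ for $n=2^{i-1}\delta L$ steps and then play $b$ for the remainder.
   - Compute $Z=S(I)-S(I_0)$. If $|Z|>7\delta L/32$, call $j$ *detected*, set $\hat g_j=Z/n$, and go to the next arm.
3. If an arm detected in this round has $\hat g_j>0$, let $b_{m+1}$ be the one with the largest $\hat g_j$. Otherwise let $b_{m+1}=b_m$, and if also $m\ge M$, end the search. The arms not detected in the last round become *active*.

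*Elimination stage.* For $\delta=\delta_*,\delta_*/2,\dots$, run a round with $L=L(\delta)$.

1. Play one active arm for $W(\delta)$ steps, and continue until the elapsed time is a multiple of $L$.
2. Play each active arm $j$ for two windows. Let $\bar X_j$ be the average observation in the second.
3. Deactivate $j$ if $\bar X_j<\max_{a\text{ active}}\bar X_a-\delta/4$.

The rule for permitted levels lets many arms be tested coarsely while a few are tested finely. A large improvement on the incumbent is then found without waiting for close comparisons to finish.

## 4 Bounded delay

### 4.1 High confidence bounds

Let $\mathcal F_s$ be generated by $\pi$ and all rewards and delays generated up to time $s$, whether or not they have arrived. Then $j_s$ is $\mathcal F_{s-1}$-measurable. Define

$$\bar S(I)=\sum_{s\ge1}E\big[R_{s,j_s}\chi\{s+\tau_{s,j_s}\in I\}\mid\mathcal F_{s-1}\big].$$

A window of length $L$ is *$\delta$-accurate* if $|S(I)-\bar S(I)|\le\delta L/128$.

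**Lemma 1.** *Under (B) or (U), if $L\ge d$ and $\delta\le1$, a fixed window of length $L$ fails to be $\delta$-accurate with probability at most $2\exp(-\delta^2L/2^{17})$.*

*Proof.* Freedman's inequality [15] states that a martingale with increments bounded by one and predictable variation at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2x/3))$. The difference $S(I)-\bar S(I)$ is the final value of such a martingale. Its variation is at most $\sum_sP(s+\tau_{s,j_s}\in I\mid\mathcal F_{s-1})$, which is at most $L+d$ under (B) and at most $L$ under (U). Take $v=2L$ and $x=\delta L/128$. □

In a search round write $g_j=\mu_j-\mu_b$. Call the round *reliable* if every pulse satisfies

$$n|g_j|\le\delta L/2 \tag{2}$$

and, once its window is complete,

$$|Z-ng_j|\le\delta L/32. \tag{3}$$

Inequality (2) follows from (3) for the earlier pulses. Indeed, at level zero $n=\delta L/2$. At a higher level, the previous pulse had length $n/2$ and was not detected, so $(n/2)|g_j|\le\delta L/4$.

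Call an elimination round *reliable* if $|\bar X_j-\mu_j|\le\delta/32$ for every average it computes.

**Lemma 2.** *Under (B), with $L\ge2d$ and $W(\delta)\ge d$, a round whose completed windows are $\delta$-accurate is reliable.*

*Proof.* If one arm $a$ is played throughout $I$ and the preceding $d$ steps, then $\bar S(I)=L\mu_a$. This covers reference windows and elimination rounds. Pulses have $n\le L/2$, so a pulse window is preceded by $d$ plays of $b$, and all rewards of the pulse arrive inside it. Hence $\bar S(I)=L\mu_b+ng_j$ and $|Z-ng_j|\le\delta L/64$. □

### 4.2 Parameter choices for bounded delay

In both settings we use the following.

- $L_0$ is the least power of two that is at least $384d$.
- $\Lambda\ge0$ is the largest integer with $4^{-\Lambda}L_0\ge2^{18}\log T$. If there is none, we set $\Lambda=0$, skip the search and make all arms active.
- $L(\delta)$ is the least power of two that is at least $\max\{L_0,\ 2^{18}\delta^{-2}\log(e+T\delta^2)\}$.

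These choices give

$$L_0\le768d,\qquad L_0\delta_*\le C\sqrt{d\log T},\qquad \Lambda+1\le C\log 2d,\qquad(\Lambda+1)\delta_*\le1. \tag{4}$$

Under (B), take $W(\delta)=d$ and $\delta_m=\delta_*$, and let $M$ be the least integer with $2^M\ge K(\Lambda+1)$.

### 4.3 Regret bounds for bounded delay

For $\lambda\ge0$, write

$$\mathcal R_T(\lambda)=\sum_{j:\Delta_j>\lambda}\frac{\log(e+T\Delta_j^2)}{\Delta_j}+T\max_{j:\Delta_j\le\lambda}\Delta_j .$$

This has the form of the usual regret bound without delay.

**Theorem 3.** *Under (B), for every $\lambda\ge0$, PS-DAF satisfies*

$$E[\mathrm{Reg}_T]\le C\,\mathcal R_T(\lambda)+C\min\Big\{K'd,\ \big(K'\sqrt{d\log T}+d\,\Gamma\big)\log2d\Big\}.$$

*Proof.* See Appendix B. Inequality (2) controls the cost of the pulses. The incumbent's gap contracts faster than the rounds grow, except while a much better arm is still waiting to be tested. This waiting accounts for $d\Gamma$. □

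## 5 Unbounded delay

### 5.1 General framework

Under (U), a window may receive rewards from every earlier pulse, and the plays of a pulse may be far more numerous than the shift we want to detect. However, a pulse disturbs the expected feedback only in proportion to $n|g_j|$, which the doubling rule keeps small.

**Lemma 4.** *Under (U), let $L\ge384d$ and $W(\delta)\ge128d/\delta$. A search round whose completed windows are $\delta$-accurate is reliable. The same holds for an elimination round in which all active arms have gap at most $\delta$.*

*Proof.* Set $\mu_{j_s}=0$ for $s\le0$. Since $\sum_{s\in\mathbb Z}P(s+\tau\in I)=L$, for any arm $b$ we have

$$\bar S(I)-L\mu_b=\sum_{s\le\max I}(\mu_{j_s}-\mu_b)\,P(s+\tau\in I). \tag{5}$$

If $I$ follows the rest period, the times before the current round have total weight at most $L\,P(\tau>W(\delta))\le\delta L/128$ in (5).

For a search round we use induction over the pulses. Suppose (3) holds for all earlier pulses, so that (2) holds for them and for the current one. There are four sources of error in $Z-ng_j$.

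- Times before the round contribute to (5) a number in the interval $[-\mu_b,1-\mu_b]\cdot\delta L/128$, for both $I$ and $I_0$. The difference is at most $\delta L/128$.
- A play in the current pulse misses $I$ only if its delay exceeds $L/2$. By (2), this error is at most $(\delta L/2)P(\tau>L/2)\le\delta d$.
- A play in the pulse $k\ge1$ windows earlier lands in $I$ only if its delay lies in $(kL-L/2,(k+1)L)$. These intervals lie above $L/2$ and cover each point at most twice. By (2), all earlier pulses of the round together contribute at most $2\delta d$.
- The noise in $I$ and $I_0$ contributes at most $2\delta L/128$.

Since $3d\le L/128$, the total is at most $\delta L/32$. This proves (3).

For an elimination round, apply (5) with $b=j$ to the second window of arm $j$. The other arms played in the round have means within $\delta$ of $\mu_j$ and total weight at most $L\,P(\tau>L)\le d$. Thus $|\bar X_j-\mu_j|\le\delta/384+2\delta/128\le\delta/32$. □

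### 5.2 Parameter choices for unbounded delay

Keep $L_0$, $\Lambda$ and $L(\delta)$ from Section 4.2. Set

$$W(\delta)=128d/\delta,\qquad\delta_m=\max\{2^{-m},\delta_*\},$$

and let $M$ be the least integer with $2^M\ge\max\{K(\Lambda+1),2^\Lambda\}$. Starting with coarse tolerances avoids long rests on a poor incumbent.

### 5.3 Regret bounds for unbounded delay

The following is our main result.

**Theorem 5.** *Under (U), for every $\lambda\ge0$, PS-DAF satisfies*

$$E[\mathrm{Reg}_T]\le C\,\mathcal R_T(\lambda)+C\min\Big\{K'd,\ \big(K'\sqrt{d\log T}+d\,\Gamma+d\big)\log2d\Big\}.$$

*Proof.* See Appendix B, where Lemma 4 takes the place of Lemma 2. □

The first entry of the minimum shows that the delay term is never of larger order than those of [1, 2] in Figure 1, although only the mean delay is assumed bounded. Taking $\lambda=\sqrt{K\log K/T}$ gives worst-case regret $O(\sqrt{KT\log K}+Kd)$ in both theorems.

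The second entry can be polynomially smaller. For example, with $K=\sqrt d$ evenly spaced means it is of order $d$ up to logarithms, whereas the delay terms in [2] are at least of order $d^{3/2}$.

### 5.4 Arm dependent delays

For unbounded delays that depend on the arm, which [1] also considers, we obtain only the first entry of the minimum. Suppose $\sum_{k\ge0}\max_jP(\tau_{1,j}>k)\le d$. Run the elimination stage alone from $\delta=1$, with $W=0$ and with $64d/\delta$ replacing $L_0$ in the definition of $L(\delta)$.

The conditional probabilities of entering a window from earlier times sum to at most $d$, as do those of leaving it. So Lemma 1 still holds, and $|\bar S(I)-L\mu_j|\le d\le\delta L/64$. Rounds with accurate windows are therefore reliable. Appendix B.3 then gives the delay term $C\sum_j\Delta_j\sum_{\delta\ge\Delta_j}d/\delta\le CK'd$, where $j$ ranges over suboptimal arms.

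## 6 Lower bounds

Fix gaps $0=\Delta_1\le\dots\le\Delta_K\le1/8$, let $d\ge18$, and put $\ell=\lfloor d/9\rfloor$. Both lower bounds use Bernoulli rewards and one delay law supported on $\{0,\dots,d\}$, independent of the arm and the reward. They therefore apply under both (B) and (U). The algorithm may know this law.

**Theorem 6.** *Let $T\ge d$ and let the delay be uniform on $\{\ell+1,\dots,3\ell\}$. Suppose an algorithm has expected regret at most $\rho$ on every Bernoulli instance. Then, on some relabeling of the instance with means $1/2-\Delta_j$,*

$$E[\mathrm{Reg}_T]\ge c\sum_{j:\,T\Delta_j>8\rho}\Big(\frac{\xi_j}{\Delta_j}+\sqrt{d\,\xi_j}\Big),\qquad\xi_j=\log\frac{T\Delta_j}{8\rho}.$$

*Proof.* See Appendix C.1. Each of $n\ll d$ plays of an arm can be hidden among about $d/n$ other rewards, so together they carry information of order only $\Delta_j^2n^2/d$. □

**Theorem 7.** *Let $T\ge Kd$. There is a delay law such that, for every algorithm, some Bernoulli instance with sorted gaps $\Delta'_{(i)}\in[\Delta_i/2,3\Delta_i]$ has*

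$$E[\mathrm{Reg}_T]\ge\frac{c\,d\,\Gamma}{\log^2d\,\log^2K}.$$

*Proof.* See Appendix C.2. Two parties who each hold half of every mean can simulate $\ell$ time steps with $O(\log^2d)$ bits. A faster search would solve set disjointness with too little communication. □

To compare these with the upper bounds, suppose the positive gaps are at least $T^{-1/8}$, and consider algorithms with worst-case regret at most $T^{3/4}/8$. PS-DAF qualifies once $T$ exceeds a fixed polynomial in $K$ and $d$. On some instance whose gaps are within constant factors of the given ones, any such algorithm has regret at least

$$c\Big(\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}+K'\sqrt{d\log T}+\frac{d\,\Gamma}{\log^2d\,\log^2K}\Big).$$

This matches each term of Theorem 3 up to logarithmic factors in $K$ and $d$. The additional term $d$ in Theorem 5 is dominated by the others whenever $K'\ge\sqrt d$ or the average gap is at least a constant.

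## 7 Conclusion

Anonymous feedback does not force a learner to play each arm for the length of the delay. Short pulses against an incumbent reduce the cost per arm to about $\sqrt{d\log T}$, and leave a search cost $d\Gamma$ set by how rare the good arms are. For bounded delays, these two terms describe the gap-dependent cost of delay up to logarithms. We have not closed the logarithmic gaps or matched the additional term $d$ under (U). The algorithm needs to know $d$, and its constants are not optimized.

# Appendix

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $K'$, $N(x)$ | Numbers of arms with positive gap, and with gap at most $x$ |
| $b_m$, $g_j$ | Incumbent in round $m$, and the advantage of arm $j$ over it |
| $\delta_m$, $\delta_*=2^{-\Lambda}$ | Tolerance in search round $m$, and the final search tolerance |
| $M$ | Index from which $\delta_m=\delta_*$ and every arm is permitted levels $0,\dots,\Lambda$ |
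| $\iota$ | $0$ under (B) and $1$ under (U) |

## B Upper Bounds

We prove Theorems 3 and 5 together. Let $\mathcal E$ be the event that all windows of length $L_0$ inside $[1,T]$ are $\delta_*$-accurate, or the sure event if the search is skipped. By Lemma 1, $P(\mathcal E^c)\le2/T$, so $\mathcal E^c$ contributes at most $2$ to the expected regret. On $\mathcal E$, all search rounds are reliable by Lemma 2 or Lemma 4.

### B.1 Progress of the Incumbent

**Lemma 8.** *Consider a completed reliable search round $m$, and write $b=b_m$ and $b'=b_{m+1}$.*

*(a) If $j$ is detected, then $g_j/\hat g_j\in[6/7,8/7]$ and $|g_j|\ge3\delta_m/8$. If its pulse at level $i$ is played and not detected, then $|g_j|\le2^{-i-1}$.*

*(b) We have $\Delta_{b'}\le\Delta_b$. If level $i$ is permitted to $j$, then $\Delta_{b'}\le\Delta_j+\max\{\Delta_b/4,2^{-i-1}\}$.*

*(c) Let $m\ge M$. If the search continues, then $\Delta_b\ge3\delta_*/8$ and $\Delta_{b'}\le\Delta_b/4$. If it ends, every optimal arm is active and every active arm has gap at most $\delta_*$.*

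*Proof.* Part (a) follows from (3), the threshold $7\delta L/32$, and $n=2^{i-1}\delta L\le L/2$. In particular, detections have the correct sign, so $\Delta_{b'}\le\Delta_b$.

For (b), if $j$ is detected with $\hat g_j<0$, then $\Delta_b<\Delta_j$. If it is not detected, then $\Delta_b\le\Delta_j+2^{-i-1}$. If it is detected with $\hat g_j>0$, then $g_{b'}\ge\frac67\hat g_{b'}\ge\frac67\hat g_j\ge\frac34g_j$, so

$$\Delta_{b'}\le\tfrac14\Delta_b+\tfrac34\Delta_j. \tag{6}$$

For (c), if the search continues, (a) gives $\Delta_b-\Delta_{b'}\ge3\delta_*/8$. If an optimal arm is detected, apply (6). Otherwise $\Delta_b\le\delta_*/2$, and so $\Delta_{b'}\le\Delta_b-3\delta_*/8\le\Delta_b/4$.

If the search ends, there was no positive detection, so no optimal arm was detected. Hence $\Delta_b\le\delta_*/2$. Every undetected arm has $|g_j|\le\delta_*/2$, and therefore gap at most $\delta_*$. □

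By (c), on $\mathcal E$ every search round has index at most $M+\Lambda+2$.

### B.2 Regret of the Search Stage

We bound the regret on $\mathcal E$ by functions of $\pi$ alone and then take expectations. Charge $\Delta_{b_m}$ to every step of round $m$, and a further $|g_j|$ to every step in a pulse of a suboptimal arm $j$.

**Pulses.** An arm's pulse lengths double, so by (2) its further charge in round $m$ is at most $\delta_mL_0$. Only the first $2^m$ arms in the ordering are tested. The expected number of suboptimal arms among them is $K'\min\{1,2^m/K\}\le\min\{K',2^m\}$.

We have $\delta_m\le\delta_*+\iota2^{-m}\chi\{m<\Lambda\}$. Since $2^M\le2^{\Lambda+1}K$, at most $2\Lambda+4$ rounds have $2^m\ge K$. The expected further charge is therefore at most

$$CL_0\big(K'(\Lambda+1)\delta_*+\iota\min\{K',\Lambda+1\}\big). \tag{7}$$

**Incumbents.** Since $\sum_{i=0}^\Lambda1/f(i)\le\pi^2/6+1<3$, a round $m\le M$ has at most $3\cdot2^m$ pulse windows. It also has at most $2^m$ rest windows and one reference window. Later rounds have the same permitted levels and rest length as round $M$.

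Put $a_m=2^m\Delta_{b_m}$, and sum only over rounds started by time $T$. By Lemma 8(c), the charge to incumbents is at most $7L_0\sum_{m\le M}a_m$.

Call a completed round $m<M$ *slow* if $\Delta_{b_{m+1}}>\frac38\Delta_{b_m}$. Then $a_{m+1}\le2a_m$ for slow rounds and $a_{m+1}\le\frac34a_m$ for the others. Summing and rearranging gives

$$\sum_{m\le M}a_m\le4a_0+8\sum_{m\text{ slow}}a_m .$$

By (1), $E[a_0]\le\Gamma\le K'$. We divide the slow rounds into two cases.

*Case (a): $\Delta_{b_m}\le2\delta_*$.* These rounds contribute at most $2^{M+1}\delta_*\le4(K(\Lambda+1)\delta_*+\iota)$. They contribute nothing unless $\pi(1)$ is suboptimal, which has probability $K'/K$. Their expected contribution is at most $4(K'(\Lambda+1)\delta_*+\iota)$.

*Case (b): $\Delta_{b_m}\in(2^{-r-1},2^{-r}]$ for some $0\le r\le\Lambda-2$.* Let $\kappa_r$ be the position in $\pi$ of the first arm with gap at most $2^{-r-4}$. If level $r+2$ were permitted to this arm, Lemma 8(b) would give $\Delta_{b_{m+1}}\le(\frac18+\frac14)\Delta_{b_m}$. In a slow round, therefore, either $\delta_m>2^{-r-2}$ or $2^m<\kappa_rf(r+2)$.

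The first possibility requires $\iota=1$ and $m<r+2$, so it contributes at most $4$ for each $r$. At most $\min\{K',\Lambda\}$ values of $r$ occur.

The second contributes at most $2^{1-r}\kappa_rf(r+2)$ for each $r$. Here $\kappa_r\ge2$, because $\Delta_{\pi(1)}\ge\Delta_{b_m}$, so we may replace $\kappa_r$ by $2(\kappa_r-1)$.

Let $\phi(x)=K/N(x)-1$, which is nonincreasing and at most $K'$. With $N=N(2^{-r-4})$, each of the other $K-N$ arms precedes all $N$ good arms with probability $1/(N+1)$. Hence $E[\kappa_r-1]\le\phi(2^{-r-4})$. Comparing with the integral of $\phi$ over $(2^{-r-5},2^{-r-4}]$ gives $\sum_r2^{-r}\phi(2^{-r-4})\le32\Gamma$. The two bounds defining $f$ now yield

$$\sum_r2^{2-r}f(r+2)\,\phi(2^{-r-4})\le C\min\{K',(\Lambda+1)\Gamma\}.$$

Combining both cases with (7), the search contributes at most

$$CL_0\Big(K'(\Lambda+1)\delta_*+\min\{K',(\Lambda+1)(\Gamma+\iota)\}\Big). \tag{8}$$

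### B.3 Regret of the Elimination Stage

Arms with $\Delta_j\le\lambda$ contribute at most $T\max_{j:\Delta_j\le\lambda}\Delta_j$. We count only the other arms below, and write $\Delta_\lambda$ for their smallest gap. Sums over $\delta$ run over $\delta_*,\delta_*/2,\dots$

Let $\mathcal E_\delta$ be the event that all windows of length $L(\delta)$ inside $[1,T]$ are $\delta$-accurate. There are at most $T\delta^2$ such windows, so Lemma 1 gives $P(\mathcal E_\delta^c)\le2/(T\delta^2)$.

Suppose the round with tolerance $\delta$ starts with all optimal arms active and all active gaps at most $\delta$. On $\mathcal E$, this holds for the first round, by Lemma 8(c) or because the search was skipped. On $\mathcal E_\delta$ the round is reliable. It then keeps all optimal arms, and every survivor has gap at most $\delta/4+\delta/16\le\delta/2$. So the property passes to the next round.

**From the first failure on.** If $\mathcal E_\delta$ is the first of these events to fail, the counted regret from that round on is at most $T\delta$. It is zero if $\delta<\Delta_\lambda$. Failures therefore contribute at most $\sum_{\delta\ge\Delta_\lambda}2/\delta\le4/\Delta_\lambda$ in expectation.

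**Before the first failure.** Arm $j$ is played only in rounds with $\delta\ge\Delta_j$. Excluding rests with $W(\delta)>L(\delta)$, it is played at most $4L(\delta)$ times per round. Using $\log(e+T\delta^2)\le\log(e+T\Delta_j^2)+2\log(\delta/\Delta_j)$, we obtain

$$4\Delta_j\sum_{\delta\ge\Delta_j}L(\delta)\le CL_0\delta_*+C\,\frac{\log(e+T\Delta_j^2)}{\Delta_j}.$$

A rest with $W(\delta)>L(\delta)$ occurs only under (U) and only when $\delta\ge1/d$. On arm $j$ it costs $128d\Delta_j/\delta\le128d$. There are at most $1+\log_2d$ such rests, and those on any one arm cost at most $256d$ in total.

The elimination stage thus contributes at most

$$C\big(\mathcal R_T(\lambda)+K'L_0\delta_*+\iota\,d\min\{K',\log2d\}\big).$$

Adding (8) and applying (4) proves Theorems 3 and 5. □

## C Lower Bounds

### C.1 Proof of Theorem 6

Let the algorithm first relabel the arms uniformly at random. Its regret is still at most $\rho$ on every instance, and it suffices to bound its regret on the stated instance. Denote the law on that instance by $P$. Nothing arrives in the first $\ell$ steps, so $P(j_t=j)=1/K$ for $t\le\ell$.

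**Change of measure.** Fix $j$ with $T\Delta_j>8\rho$, and let $n_j$ be its number of plays. Define

$$\omega_t=\sqrt{\ell/\min\{t,\ell\}},\qquad V_t=\sum_{s\le t}\omega_s\chi\{j_s=j\},\qquad v=4E_P[n_j].$$

Since $\sum_{t\le\ell}\omega_t\le2\ell$, we have $E_P[V_T]\le2E_P[n_j]$. So the event $F=\{V_T\le v\}$ has $P(F)\ge1/2$. Also $v\le4\rho/\Delta_j<T/2$.

Let $Q$ be the law when the plays of $j$ with $V_t\le v$ have mean $1/2+\Delta_j$, and all else is unchanged. The event $F$ has the same probability under $Q$ as in the instance where $j$ always has this mean. In that instance, $F$ implies regret at least $T\Delta_j/2$. Hence $Q(F)\le2\rho/(T\Delta_j)$. For any record of the experiment that includes the actions, data processing gives

$$KL(P,Q)\ge P(F)\log\frac1{Q(F)}-\log2\ge\xi_j/2. \tag{9}$$

**Choice of record.** Write the delay at time $s$ as $\ell+Y_s$, with $Y_s$ uniform on $\{1,\dots,2\ell\}$. Independently declare each time $s\ge1$ *fair* with probability $1/2$, and give it a label uniform on $(0,v]$. At a fair time the reward is Bernoulli$(1/2)$, whichever arm is played. At other times it is Bernoulli$(2\mu-1/2)$, where $\mu$ is the mean of that play. This reproduces the correct reward laws.

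Call $t$ *informative* if it is not fair, $j_t=j$ and $V_t\le v$. Its *group* consists of $t$ and all fair times $s$ with $0<|s-t|<\ell$ whose labels lie in $(V_{t-1},V_t]$. Different groups are disjoint.

The record starts with the algorithm's random seed, the fair times and the labels. At each step $t\le T$ it adds:

1. the action $j_t$;
2. if $t$ is informative, the unordered multiset of (arrival time, reward) pairs of its group;
3. the pair of time $t-\ell$, if $t>\ell$ and that time belongs to no group.

All delays exceed $\ell$, so the record before step $t$ determines $X_1,\dots,X_{t-1}$ and hence $j_t$. Each pair is examined at most once, at a step determined by the preceding record, so it may be drawn when it is examined. Only item 2 has different conditional laws under $P$ and $Q$.

**Information in one group.** Let $t$ be informative. If $Y_t\le\ell$, put $J=(t,t+\ell]$ and consider the group members before $t$. Otherwise put $J=(t+\ell,t+2\ell]$ and consider those after $t$. For each such member $s$, the range of $s+Y_s$ contains $J$. Call $s$ a *decoy* if $s+Y_s\in J$, and let $h_t$ be the number of decoys.

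Condition on $J$, the set of decoys, and the pairs of all group members other than $t$ and the decoys. These have the same law under $P$ and $Q$. The remaining $h_t+1$ arrival times are independent and uniform on $J+\ell$. So the multiset can be generated, in the same way under both laws, from a uniformly shuffled vector $z\in\{0,1\}^{h_t+1}$ of their rewards.

Write $\bar z=(h_t+1)^{-1}\sum_i(2z_i-1)$. The probability of $z$ is $2^{-h_t-1}(1-4\Delta_j\bar z)$ under $P$ and $2^{-h_t-1}(1+4\Delta_j\bar z)$ under $Q$. Since $4\Delta_j\le1/2$, the KL divergence is at most the chi-square divergence

$$\sum_z2^{-h_t-1}\frac{(8\Delta_j\bar z)^2}{1+4\Delta_j\bar z}\le\frac{128\Delta_j^2}{h_t+1}.$$

By the chain rule,

$$KL(P,Q)\le128\Delta_j^2\,E_P\sum_{t\text{ informative}}\frac1{h_t+1}. \tag{10}$$

**Counting decoys.** The actions $j_1,\dots,j_t$ depend only on the seed and on variables of times before $t-\ell$. Condition on these actions, on $t$ being informative, and on $Y_t$. There are at least $\min\{t,\ell\}-1$ candidate times on the relevant side of $t$, and each is a decoy independently with probability $\omega_t/(4v)$.

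Since $E[1/(1+\mathrm{Bin}(k-1,q))]\le1/(kq)$, the conditional mean of $1/(h_t+1)$ is at most

$$\frac{4v}{\omega_t\min\{t,\ell\}}=\frac{4v\,\omega_t}{\ell}.$$

The weights $\omega_t\ge1$ of informative times sum to at most $v$. So (9) and (10) give

$$\xi_j/2\le128\Delta_j^2\min\{v,4v^2/\ell\}.$$

Therefore $\Delta_jE_P[n_j]=\Delta_jv/4\ge c(\xi_j/\Delta_j+\sqrt{d\xi_j})$. Summing over $j$ completes the proof. □

### C.2 Proof of Theorem 7

We use the unique disjointness theorem [16, 17]. Alice holds $x\in\{0,1\}^n$ and Bob holds $y\in\{0,1\}^n$, with the promise that $x_a=y_a=1$ for at most one $a$. Any public-coin protocol that decides whether such an $a$ exists, with error at most $1/3$ on every promised input, uses at least $c_0n$ bits in the worst case. Here $c_0>0$ is universal.

Let $r=\lceil\log_2\ell\rceil$. Take $\tau=\ell+Y$, where $Y$ is the median of $2r-1$ independent uniform variables on $\{1,\dots,8\ell\}$. Then $\ell<\tau\le d$.

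**Lemma 9.** *Suppose Alice knows $\alpha\in[0,1]^K$ and Bob knows $\beta\in[0,1]^K$. With public coins, they can exactly simulate any algorithm on the Bernoulli instance with means $(\alpha+\beta)/2$ and this delay law. The expected communication is at most $C\log^2d$ bits per window of length $\ell$.*

*Proof.* Consider a window $(t',t'+\ell]$ and put $J=(t'+\ell,t'+8\ell]$. For $t$ in the window, $t+Y$ is the median of $2r-1$ uniform points of $(t,t+8\ell]$, an interval that contains $J$.

Generate these points by drawing $2r-1$ uniform points of $J$ and sorting them. Then independently replace each, with probability $1/8$, by a uniform point of $(t,t+8\ell]\setminus J$.

Call the draw *exceptional* if at least $r$ points are replaced. This has probability at most $\binom{2r-1}{r}8^{-r}\le2^{-r}\le1/\ell$. Otherwise the median is the $k$th of the original sorted points, for an index $k$ determined by the replacements alone. Given $k$, its law is that of the $k$th order statistic on $J$, which does not depend on $t$.

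Both parties run the algorithm using public coins. A public fair coin assigns each time step to one of them. That party privately draws the reward, using their own vector of means, and the replacements. At the end of the window, each party sends the number of their nonexceptional unit rewards with each index $k$. They also send the number of their exceptional unit rewards and the privately drawn arrival times of these.

This takes $O(r\log\ell)$ bits in expectation. Public coins then supply independent order statistics for the nonexceptional rewards. No reward arrives in the window that generated it, so both parties know every $X_t$ when it is needed. □

**Choice of scale.** Put $u_s=(K-s)/s$ and $\eta=1+2\log_2K$. Choose $s\in\{1,\dots,K-1\}$ maximizing $\Delta_{s+1}u_s$, and call the maximum $G$. Using $1-x\le\log(1/x)$,

$$\Gamma=\sum_{i=1}^{K-1}\Delta_{i+1}(u_i-u_{i+1})\le G\Big(1+\log\frac{u_1}{u_{K-1}}\Big)\le\eta G.$$

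By maximality, the gaps $\Delta_{s+1},\dots,\Delta_K$ lie in $[\Delta_{s+1},K^2\Delta_{s+1}]$. Hence, for some $D\in[\Delta_{s+1},1/8]$, the interval $[D,2D)$ contains $q\ge(K-s)/\eta$ of them. Set $n=\lfloor q/s\rfloor+1$. Then

$$n\le K,\qquad u_s\le\eta n,\qquad n\Delta_{s+1}\ge\Gamma/\eta^2. \tag{11}$$

Let $C_1\ge1$ be a sufficiently large universal constant.

**Case (a): $n<C_1\log^2d$.** Randomly relabel the instance with means $1/2-\Delta_j$. Nothing arrives in the first $\ell$ steps, so the expected regret is at least

$$\ell\,\Delta_{s+1}\frac{K-s}K=\frac{\ell G}{1+u_s}\ge\frac{\ell\,\Gamma}{2\eta^2n}.$$

This proves the claim in this case.

**Case (b): $n\ge C_1\log^2d$.** Take the first $s$ arms, together with $(n-1)s$ of the $q$ arms above, and arrange them in $n$ blocks of size $s$. For inputs $x$ and $y$, give the $i$th arm of block $a$ the mean

$$\tfrac12-\Delta_i-(2-x_a-y_a)D.$$

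This is the average of $\frac12-\Delta_i-2D(1-x_a)$ and $\frac12-\Delta_i-2D(1-y_a)$, both of which lie in $[0,1]$. Every other arm $j$ keeps the public mean $1/2-\Delta_j$. So Lemma 9 applies.

If $x$ and $y$ intersect at $a$, block $a$ has gaps $\Delta_1,\dots,\Delta_s$. The other blocks have gaps in $[D,3D]$, which replace gaps in $[D,2D)$. The sorted gaps therefore satisfy the condition of the theorem, and every arm outside block $a$ has gap at least $\Delta_{s+1}$.

Let $t_0=\ell\lfloor n/(C_1\log^2d)\rfloor\le T$. Suppose the expected regret is at most $t_0\Delta_{s+1}/8$ on every intersecting instance. Alice and Bob simulate $t_0$ steps and publicly pick one of them uniformly at random. If the arm played at that step lies in a block $a$, they exchange $x_a$ and $y_a$. They report an intersection exactly when they find both bits equal to one.

This protocol never errs on disjoint inputs, and errs with probability at most $1/8$ on intersecting ones. Its expected communication is at most $Cn/C_1$. Aborting after eight times that many bits leaves the error at most $1/4$. For $C_1$ large enough, this contradicts the disjointness theorem.

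Some intersecting instance therefore has expected regret greater than $t_0\Delta_{s+1}/8$. By (11), this is at least $c\,d\,\Gamma/(\eta^2\log^2d)$, and $\eta\le C\log K$. □
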